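# A Reflection Proof for Generating a Discrete Uniform Distribution from a Biased Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei's algorithm turns independent flips of a coin with unknown head probability $a\in(0,1)$ into a uniform choice among $p$ values, for $p$ prime. This article proves its correctness with one involution: reflecting the positions of the heads pairs the outcomes that return $0$ with equally likely outcomes that return any prescribed value. For $p=2$ this is Von Neumann's exchange of HT and TH. We also give a short, self-contained analysis of Lei's extension to $n$ values. For fixed $a$, its expected number of flips, averaged over $n\le N$, is $O(N/\log N)$.

## 1. Background

A physical source of randomness usually has a bias that its user does not know, so one wants sampling procedures whose output distribution does not depend on the bias. Von Neumann [12] gave such a procedure for a fair bit. Hoeffding and Simons [6], Elias [4], and Stout and Warren [11] reduced the number of flips it consumes. Bernard and Letac [2] treated any finite number of equally likely values, and Gravel [5] recently studied their construction algorithmically.

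For a prime $p$, Dijkstra [3] used the fact that a nonconstant block of $p$ flips has $p$ distinct, equally likely rotations (see also [10, Section 3.5]). Lei [9] found a particularly convenient output rule: add the positions of the heads modulo $p$. Lei proves uniformity twice, first by counting orbits of a cyclic group and then, in an appendix, by iterating a shift identity for each head count.

The underlying fact about subset sums is older. It is a special case of a theorem of Wagon and Wilf [13], who give a generating function proof and a bijective proof. It also follows from a formula of Li and Wan, which Kosters [8] proves with characters. Translating a $k$-element set by $c$ adds $kc$ to its sum, and this device is folklore, familiar for instance from solutions of Problem 6 of the 1995 International Mathematical Olympiad.

In this article we use the same arithmetic in a reflection whose axis depends on the observed block. This reduces the proof to a single pairing of equally likely outcomes. The algorithms and theorems are Lei's, and our contribution is the shorter argument.

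Section 2 recalls Von Neumann's pairing, and Section 3 explains how to extend it. Section 4 proves the main theorem and can be read on its own. Section 5 treats $n$ values, using a classical bound on primes that is proved in Appendix A.

## 2. Von Neumann's Method as a Reflection

Von Neumann's algorithm $\mathcal A_1$ reads independent flips in pairs. It skips HH and TT, returns $0$ on HT, and returns $1$ on TH.

The algorithm is fair because reading a pair backwards preserves its probability and exchanges the two outputs. We look for a reflection that does the same for a block of $p$ flips and the outputs $0$ and $m$.

## 3. Explanation of the Main Idea

Place the $p$ flips around a circle, at positions $0,\dots,p-1$. The reflections of this circle are the maps $i\mapsto c-i$ modulo $p$. If there are $k$ heads and their positions add up to $s$, then the reflected positions add up to $kc-s$. To exchange the sums $0$ and $m$, we therefore choose $c$ so that $kc=m$ modulo $p$.

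For $p=5$ and $m=1$, the complete pairing of nonconstant blocks is as follows.

| $k$ | $c$ | Heads with sum $0$ | Reflected heads, with sum $1$ |
|---|---|---|---|
| 1 | 1 | $\{0\}$ | $\{1\}$ |
| 2 | 3 | $\{1,4\}$ | $\{2,4\}$ |
| 2 | 3 | $\{2,3\}$ | $\{0,1\}$ |
| 3 | 2 | $\{0,1,4\}$ | $\{1,2,3\}$ |
| 3 | 2 | $\{0,2,3\}$ | $\{0,2,4\}$ |
| 4 | 4 | $\{1,2,3,4\}$ | $\{0,1,2,3\}$ |

## 4. The Uniform Distribution on a Prime Number of Elements

Let $p$ be prime, and identify $\{0,\dots,p-1\}$ with the field $\mathbb Z_p$. We record a block of $p$ flips as the set $B\subseteq\mathbb Z_p$ of positions showing heads.

> **Algorithm $\mathcal A_2(p)$** (Lei [9]).
>
> 1. Read a new block $B$ of $p$ flips.
> 2. If $B=\emptyset$ or $B=\mathbb Z_p$, go back to step 1.
> 3. Otherwise accept $B$ and return $s(B)=\sum_{i\in B}i\in\mathbb Z_p$.

**Theorem 4.1** (Lei [9, Theorem 4.1]). *Suppose the flips are independent, each showing heads with probability $a\in(0,1)$ and tails with probability $b=1-a$. Let $p$ be prime.*

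*(i) The algorithm $\mathcal A_2(p)$ stops almost surely, and $\mathbb P(\mathcal A_2(p)=m)=1/p$ for every $m\in\{0,\dots,p-1\}$.*

*(ii) It uses $p/(1-a^p-b^p)$ flips in expectation. For fixed $a$, this is asymptotic to $p$ as $p\to\infty$.*

*(iii) The algorithm $\mathcal A_2(2)$ is Von Neumann's algorithm $\mathcal A_1$.*

*Proof.* Fix $m\in\mathbb Z_p$. An accepted block has $0<|B|<p$, so we can divide by $|B|$ in $\mathbb Z_p$ and form the reflected block
$$
B^*=\Big\{\frac{m}{|B|}-i\;:\;i\in B\Big\},\qquad\text{for which}\qquad s(B^*)=m-s(B).
$$
Since $|B^*|=|B|$, the block $B^*$ is also accepted, has the same probability $a^{|B|}b^{p-|B|}$, and reflects back to $B$. This pairs the blocks returning $0$ with equally likely blocks returning $m$. Hence a single round returns all $p$ values with the same probability.

A round is rejected with probability $q=a^p+b^p<1$, and rounds are independent. Thus
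$$
\mathbb P(\text{the algorithm returns $m$ in round $j$})=q^{j-1}(1-q)\cdot\frac1p,\qquad j\ge1 .
$$
Summing over $j$ gives (i). Summing over $m$ shows that the number of rounds is geometric with mean $1/(1-q)$. Each round uses $p$ flips, and $q\to0$ as $p\to\infty$, which gives (ii). For $p=2$, the accepted blocks are $\mathrm{HT}=\{0\}$ and $\mathrm{TH}=\{1\}$, with outputs $0$ and $1$, which gives (iii). $\square$

**Remark.** The first proof in [9] determines the orbits of a cyclic group on the $k$-element sets, shows that each orbit meets each residue once, and then weights and sums the resulting counts. The second proves a shift identity for the joint distribution of the sum and the head count, iterates it using that a nonzero count generates $\mathbb Z_p$, and sums over the counts. A proof by characters needs a product identity for roots of unity and Fourier inversion.

The proof above needs none of these steps, because one map acts on all accepted blocks and is applied once. Its nearest relative is the folklore translation from Section 1, since $B^*$ is the translate of $-B$ by $m/|B|$. The negation makes the map its own inverse, so that the single equality $|B^*|=|B|$ gives acceptance, equal probability and bijectivity.

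## 5. The Uniform Distribution on $n$ Elements

Write the positive integer $n$ as a product of primes $p_1\cdots p_r$, in any fixed order and with repetitions. For $n=1$ the product is empty.

> **Algorithm $\mathcal A_3(n)$** (Lei [9]).
>
> 1. Run $\mathcal A_2(p_1),\dots,\mathcal A_2(p_r)$ in turn, each on new flips, and call the outputs $Z_1,\dots,Z_r$.
> 2. Return $\sum_{j=1}^r Z_j\,p_{j+1}\cdots p_r$.

As in [9], the factorization is part of the input, and cost is measured in flips. Let $E(n)$ be the expected cost, let $c(n)=p_1+\dots+p_r$, and let $\pi(N)$ be the number of primes up to $N$.

The "overall" bound $O(n/\log n)$ in [9] cannot be a bound for every $n$, since $E(p)>p$ at primes. The abstract of the journal version describes it as an average. The proof in the arXiv version states that $c(n)<n/(\log n)^{1-\epsilon}$ on a set of density one, quoting Jakimczuk [7]. We prove both forms.

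**Theorem 5.1** (cf. Lei [9, Theorem 5.1]). *Let the flips be as in Theorem 4.1, with $a$ fixed.*

*(i) For every $n\ge1$, the algorithm $\mathcal A_3(n)$ stops almost surely, and its output is uniform on $\{0,\dots,n-1\}$.*

*(ii) Its expected cost satisfies*
$$
E(n)=\sum_{j=1}^r\frac{p_j}{1-a^{p_j}-b^{p_j}},\qquad c(n)\le E(n)\le\frac{c(n)}{2ab}.
$$

*(iii) For $N\ge2$,*
$$
\frac1N\sum_{n\le N}E(n)\le\frac{\pi(N)}{ab}=O\Big(\frac N{\log N}\Big).\tag{1}
$$
*Moreover, for each $0<\epsilon<1$, the integers $n\ge2$ with $c(n)\le E(n)<n/(\log n)^{1-\epsilon}$ have natural density one.*

*Proof.* Each run stops almost surely, and the flips after it are independent of it and have the original distribution. By Theorem 4.1, the vector $(Z_1,\dots,Z_r)$ is therefore uniform on its $n$ possible values. Step 2 reads this vector as a mixed-radix numeral. Successive division with remainder by $p_r,\dots,p_1$ shows that each of $0,\dots,n-1$ has exactly one such numeral. This proves (i).

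Adding the expected costs of the runs gives the formula in (ii). The inequalities follow from $2ab=1-a^2-b^2\le 1-a^p-b^p\le1$.

For (iii), a prime $p$ contributes $p$ to $c(n)$ once for each power $p^k$, $k\ge1$, dividing $n$. Hence
$$
\sum_{n\le N}c(n)=\sum_{p\le N}p\sum_{k\ge1}\Big\lfloor\frac N{p^k}\Big\rfloor\le N\sum_{p\le N}\frac p{p-1}\le2N\pi(N).\tag{2}
$$
Together with (ii) and Chebyshev's bound $\pi(N)=O(N/\log N)$ (Appendix A), this gives (1).

Finally, fix $\delta\in(0,1)$, and call $n\ge2$ exceptional if $E(n)\ge n/(\log n)^{1-\epsilon}$. An exceptional $n\in(\delta N,N]$ contributes at least $\delta N/(\log N)^{1-\epsilon}$ to the sum in (1). There are therefore only $O\big(N/(\delta(\log N)^{\epsilon})\big)=o(N)$ of them. So the exceptional integers have upper density at most $\delta$, and $\delta$ is arbitrary. $\square$

**Remark.** The equality in (2) is Legendre's formula for the prime factorization of $N!$, weighted by $p$. Alladi and Erdős [1] determined the exact asymptotic behavior of this sum. Only the upper bound is needed here, so the proof uses neither their result nor that of [7].

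## Appendix A. A Proof of Chebyshev's Bound

We include the classical binomial coefficient argument of Chebyshev and Erdős. Given $N\ge2$, choose $J$ with $2^{J-1}<N\le2^J$. Every prime in $(2^{j-1},2^j]$ divides $\binom{2^j}{2^{j-1}}$, so
$$
\prod_{p\le N}p\le\prod_{j=1}^J\binom{2^j}{2^{j-1}}\le\prod_{j=1}^J2^{2^j}\le2^{4N}.
$$
At least $\pi(N)-\sqrt N$ of the factors on the left exceed $\sqrt N$. Taking logarithms gives
$$
\pi(N)\le\sqrt N+\frac{8N\log2}{\log N}=O\Big(\frac N{\log N}\Big).
$$
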